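# A Chernoff–Savage theorem for log-concave likelihood in the multivariate location shift model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the shift between two samples in $\mathbb R^d$ by maximizing the likelihood over the shift and a log-concave density, without assuming that the true density is log-concave. The estimator has no tuning parameter. If the errors have a finite mean and their score has a moment of order above $(d+3)/2$, we show that it is asymptotically normal and that its asymptotic covariance matrix never exceeds that of the difference of sample means. The improvement is strict in every direction in which the errors are not Gaussian, and the estimator is efficient when they are log-concave. In the limit, the likelihood ratio region with the usual $\chi^2$ threshold has at least its nominal coverage and fits inside a translate of Hotelling's ellipsoid. A randomized version dominates the difference of means for every error law with a finite mean. The results extend to multivariate linear regression.

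## 1. Introduction

Consider the two-sample location shift model
$$X=Z_1+\mu,\qquad Y=Z_2+\mu+\Delta, \tag{1.1}$$
where $\mu,\Delta\in\mathbb R^d$, and $Z_1,Z_2$ are independent centered vectors with an unknown density $g$. We observe $m$ copies of $X$ and $n$ copies of $Y$, and wish to estimate $\Delta$.

Stein (1956) observed that ignorance of $g$ need not cost any asymptotic efficiency. The classical adaptive estimators (Beran, 1974; Bickel, 1982) require smoothing parameters to estimate the score. Following Laha's (2021) work on the one-sample problem, Saha, Das and Laha (2023) used log-concave maximum likelihood to avoid them. They proved that a truncated one step estimator is efficient when $d=1$ and $g$ is log-concave with a Lipschitz score. They left open two directions: higher dimensions, and densities that are not log-concave. In the latter case they expected consistency, perhaps with a loss of efficiency.

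The size of that loss decides whether log-concave likelihood can serve as a default method. A user rarely knows that $g$ is log-concave, and the difference of means is always available. We therefore ask: *can a mistaken assumption of log-concavity leave us worse off than the difference of means?*

There is a reason to suspect that it can. Feng, Kao, Xu and Samworth (2024) showed that the convex loss selected by log-concave likelihood can be arbitrarily less efficient than the best convex loss. They estimate the latter, for univariate errors, by kernel smoothing and score matching.

The classical guarantee of this kind is due to Chernoff and Savage (1958). The normal scores test is never less efficient than the $t$-test, and the same holds for the associated estimator (Hodges and Lehmann, 1963). Multivariate versions for rank procedures have been proved over subfamilies such as elliptical laws and laws with independent components (Hallin and Paindaveine, 2002; Deb, Bhattacharya and Sen, 2021).

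### 1.1. Main contribution

We prove a Chernoff–Savage theorem for log-concave likelihood in every dimension. It assumes no symmetry, ellipticity, independence of coordinates or unimodality.

Our estimator is the joint maximum likelihood estimator (MLE) of Dümbgen, Samworth and Schuhmacher (2011), hereafter DSS. They proved its consistency for univariate errors. Numerical evidence of gains over least squares is reviewed by Samworth (2018, Section 10.3). We derive its limit distribution under misspecification and show that its covariance matrix $V$ satisfies
$$\mathcal I_g^{-1}\ \preceq\ V\ \preceq\ \mathcal I_{f_*}^{-1}\ \preceq\ \operatorname{Cov}(Z_1). \tag{1.2}$$
Here $\mathcal I$ denotes Fisher information for location, and $f_*$ is the log-concave projection of $g$. The middle inequality says that the estimator is at least as accurate as it would be if its fitted model were true. Likelihood ratio inference also remains valid, without a sandwich correction.

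Sections 2 and 3 give the setup and the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Mathematical formulation

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from (1.1) with shift $\Delta_0$. Put $N=m+n$. The dimension is fixed, $N\to\infty$, and $m/N\to\lambda\in(0,1)$. We write $Z$ for a generic error and $P$ for its law.

For a law $Q$ on $\mathbb R^d$ with a finite first moment, define
$$\mathcal M(Q)=\inf_\chi\Big\{\int\chi\,dQ+\log\int e^{-\chi(x)}dx\Big\}. \tag{2.1}$$
The infimum is over convex $\chi:\mathbb R^d\to(-\infty,\infty]$ with $0<\int e^{-\chi}<\infty$. If $Q$ is not concentrated on a hyperplane, it is attained at $-\log f_Q$ for a unique upper semicontinuous log-concave density $f_Q$, the *log-concave projection* of $Q$ (Fact 1). For an empirical law, $f_Q$ is the log-concave MLE of Cule, Samworth and Stewart (2010). We write
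$$f_*=f_P=e^{-\psi_*}.$$
Thus $\psi_*$ is convex, and $f_*=g$ when $g$ is log-concave.

### 2.1. Notation

We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The closed ball of radius $\rho$ about the origin is $\mathbb B(\rho)$, and $d_W$ is the 1-Wasserstein distance. The order $\preceq$ is the positive semidefinite order.

The covariance $\Sigma$ of $Z$ need not exist. The statement $V\preceq\Sigma$ means that $v^\top Vv\le\operatorname{Var}(v\cdot Z)\in[0,\infty]$ for all $v$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change between occurrences.

## 3. Method

### 3.1. The joint MLE

For $t\in\mathbb R^d$, let $Q_t$ be the empirical law of $X_1,\dots,X_m,Y_1-t,\dots,Y_n-t$. The profile log-likelihood is $\mathcal L(t)=-N\mathcal M(Q_t)$. Let $\widehat\Delta$ be any measurable maximizer of $\mathcal L$, and define
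$$\mathcal C_\alpha=\big\{t:\ 2\mathcal L(\widehat\Delta)-2\mathcal L(t)\le q_\alpha\big\},$$
where $q_\alpha$ is the $(1-\alpha)$-quantile of $\chi^2_d$. Both constructions are affine equivariant. Neither involves smoothing, truncation or sample splitting.

### 3.2. A jittered version

To cover discrete and other irregular errors, fix any matrix $S\succ0$. Add independent $\mathcal N(0,S)$ vectors $W_i$ to the $X_i$ and $W_j'$ to the $Y_j$. Let $\widehat\Delta_S$ be the joint MLE from the perturbed data, and put
$$\widetilde\Delta_S=\widehat\Delta_S-(\overline{W'}-\overline W).$$

## 4. Asymptotic properties

**Assumption 1.** We have $\mathbb E|Z|<\infty$. The density $g$ is weakly differentiable with $\nabla g=-\ell g$, and $\mathbb E|\ell(Z)|^p<\infty$ for some $p>(d+3)/2$.

Since $p>2$, the Fisher information $\mathcal I_g=\mathbb E[\ell(Z)\ell(Z)^\top]$ is finite.

*Examples:* The assumption holds for Gaussian, Laplace and logistic laws, and for multivariate $t$ laws with more than one degree of freedom. It is preserved by finite mixtures and by convolution with any integrable law.

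Define
$$A=\mathbb E[\nabla\psi_*(Z)\,\ell(Z)^\top],\qquad B=\mathbb E[\nabla\psi_*(Z)\nabla\psi_*(Z)^\top],\qquad V=A^{-1}BA^{-1}.$$
The matrix $A$ plays the role of the expected Hessian of $\psi_*$, including the contribution of its kinks.

**Theorem 4.1.** *Under Assumption 1, the matrices $A$ and $B$ are finite and symmetric, and*
$$0\prec B=\mathcal I_{f_*}\preceq A. \tag{4.1}$$
*Moreover,*
$$\mathcal I_g^{-1}\preceq V\preceq A^{-1}\preceq B^{-1}\preceq\Sigma. \tag{4.2}$$
*For $v\ne0$, we have $v^\top B^{-1}v<\operatorname{Var}(v\cdot Z)$ unless $v\cdot Z$ is Gaussian. If $g$ is log-concave, then $A=B=\mathcal I_g$.*

In particular, $V=\Sigma$ if and only if $P$ is Gaussian.

**Theorem 4.2.** *Under Assumption 1, $\widehat\Delta$ exists with probability tending to one, and the following hold.*

*(a) The estimator is asymptotically normal:*
$$\sqrt{\frac{mn}N}\,(\widehat\Delta-\Delta_0)\to_d\mathcal N(0,V).$$

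*(b) Let $\gamma_1,\dots,\gamma_d\in(0,1]$ be the eigenvalues of $A^{-1}B$. Then, with independent $\chi^2_1$ variables on the right,*
$$2\mathcal L(\widehat\Delta)-2\mathcal L(\Delta_0)\to_d\sum_{j=1}^d\gamma_j\chi^2_{1,j}.$$
*Hence $\lim\mathbb P(\Delta_0\in\mathcal C_\alpha)\ge1-\alpha$, with equality when $g$ is log-concave.*

*(c) The set $\sqrt{mn/N}\,(\mathcal C_\alpha-\widehat\Delta)$ converges in probability, in Hausdorff distance, to $\{u:u^\top Au\le q_\alpha\}$.*

When $\Sigma$ exists, the corresponding limit for Hotelling's region is $\{u:u^\top\Sigma^{-1}u\le q_\alpha\}$. By (4.2), it contains the ellipsoid in (c). When $\Sigma$ does not exist, $\widehat\Delta$ still converges at rate $\sqrt N$.

**Corollary 4.3.** *Let $P$ be any centered law on $\mathbb R^d$, with or without a density, and let $S\succ0$. Then*
$$\sqrt{\frac{mn}N}\,(\widetilde\Delta_S-\Delta_0)\to_d\mathcal N(0,\widetilde V),\qquad \widetilde V\preceq\Sigma.$$
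*The inequality is strict in each direction $v$ for which $v\cdot Z$ is neither Gaussian nor constant.*

Appendix A proves a more general theorem for linear regression with a bounded design. There the joint MLE dominates least squares in the same sense.

**Remark 1.** Among the laws that satisfy Assumption 1 and have a given projection $f$, the covariance $V$ never exceeds $\mathcal I_f^{-1}$. This is the information bound at $f$ itself. Thus $f$ is least favorable within this family, in the sense of Huber (1964).

*Proof outline:* DSS showed that $P$ dominates $f_*$ in convex order, with equality for the test function $\psi_*$. There is therefore a martingale coupling from $f_*$ to $P$ that moves mass only within sets on which $\psi_*$ is affine. This movement preserves $\nabla\psi_*$ and can only increase its expected curvature, which gives (4.1).

The limit theory has two difficulties. First, fitted scores could be very large near the edge of the data, and the true density offers no shape constraint with which to control them. We show that a steep part of the fitted density forces a sharp drop in the empirical law. The smoothness of $g$ limits such drops, which gives a recursion over slopes.

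Second, convex functions do not form a Donsker class in high dimensions. We use instead the fact that the fit depends only on the unordered residuals. This gives moment bounds on the gradient of the profile likelihood at each parameter value, and Morrey's inequality makes the expansion uniform. Controlling a likelihood field by moments of order above the parameter dimension is an idea familiar from Ibragimov and Has'minskii (1981).

*Comparison with finite-sample results:* Wang and Gao (2026) and Compton and Schramm (2026) attain known-density rates, up to constant and logarithmic factors respectively, for univariate symmetric errors that satisfy a shape constraint. They allow infinite Fisher information. Our results are asymptotic, but they give the exact covariance, for multivariate errors, when the constraint fails.

## 5. Discussion

Under Assumption 1, log-concave likelihood is efficient when its shape constraint holds and is asymptotically at least as accurate as the mean when it fails. Several questions remain.

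*The moment condition:* We have not proved Theorem 4.2 under finite Fisher information alone. The exponent $(d+3)/2$ enters when the sum of squares of the largest fitted scores is bounded by the square of their sum. We do not claim that it is sharp. Corollary 4.3 removes all smoothness assumptions, at the cost of randomization.

*Scope:* The limits are for fixed $P$ and comparable sample sizes. They concern a global maximizer of a profile likelihood that need not be concave, and we give no computational guarantee. We do not know whether the smoothed one step estimator of Saha, Das and Laha also dominates the mean under misspecification.

# Appendix

Appendix A reduces the results to Proposition 1, Theorem 4.1 and Theorem A.1. These are proved, in that order, in Appendices B, C and D. Appendix E contains three auxiliary lemmas, and Appendix F states the results that we quote.

## A. Proof architecture

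We work in the linear model
$$Y_i=\mu+\Theta_0x_i+Z_i,\qquad i=1,\dots,N,$$
where $\Theta_0\in\mathbb R^{d\times k}$ and the $Z_i$ are i.i.d. with law $P$. The deterministic vectors $x_i\in\mathbb R^k$ may depend on $N$. They satisfy
$$\sum_ix_i=0,\qquad\max_i|x_i|\le C,\qquad\frac1N\sum_ix_ix_i^\top\to\Omega\succ0.$$
The two-sample model has $k=1$, with $x_i=-n/N$ in the first sample and $x_i=m/N$ in the second. Then $\Theta_0=\Delta_0$ and $\Omega=\lambda(1-\lambda)$.

For $r=(r_1,\dots,r_N)\in(\mathbb R^d)^N$, put
$$M(r)=N\mathcal M\Big(\frac1N\sum_i\delta_{r_i}\Big).$$
Where $M$ is differentiable, the *fitted scores* are $\xi_i=\partial M/\partial r_i$. Elsewhere we set $\xi_i=0$.

Up to a common translation, the residuals at $\Theta=\Theta_0-H$ are $R_i(H)=Z_i+Hx_i$. Let $Q_N^H$ be their empirical law and $P_N^H$ its expectation. The negative profile log-likelihood is $M_N(H)=M(R(H))$. Put
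$$G_N=\sum_i\nabla\psi_*(Z_i)x_i^\top.$$

**Theorem A.1.** *Suppose that Assumption 1 holds.*

*(i) For each $\varepsilon>0$, $\inf_{|H|\ge\varepsilon}\{M_N(H)-M_N(0)\}\to\infty$ in probability.*

*(ii) For each sequence $\rho_N\to0$, the remainder*
$$\mathcal R(H)=M_N(H)-M_N(0)-\langle G_N,H\rangle-\frac N2\langle H,AH\Omega\rangle$$
*satisfies $\sup_{|H|\le\rho_N}|\mathcal R(H)|/(1+N|H|^2)\to_p0$.*

*Proof of Theorem 4.2.* Appendix C shows that $\mathbb E\nabla\psi_*(Z)=0$. By the Lindeberg theorem, $N^{-1/2}\operatorname{vec}G_N\to_d\mathcal N(0,\Omega\otimes B)$.

Choose $\rho_N\to0$ so slowly that (i) holds with $\varepsilon=\rho_N$. With probability tending to one, $M_N$ is continuous on $\{|H|\le\rho_N\}$ by Lemma E.1, so it has a global minimizer. Since $A\succ0$, parts (i) and (ii) confine every set $\{H:M_N(H)\le M_N(0)+C\}$ to a ball of radius $O_p(N^{-1/2})$. On such a ball $\mathcal R=o_p(1)$ uniformly. Minimizing the quadratic gives
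$$\widehat\Theta-\Theta_0=N^{-1}A^{-1}G_N\Omega^{-1}+o_p(N^{-1/2}). \tag{A.1}$$
With $\widehat H=\Theta_0-\widehat\Theta$, we also get, uniformly on such balls,
$$2\{M_N(H)-M_N(\widehat H)\}=N\langle H-\widehat H,A(H-\widehat H)\Omega\rangle+o_p(1). \tag{A.2}$$
Thus $\sqrt N\operatorname{vec}(\widehat\Theta-\Theta_0)\to_d\mathcal N(0,\Omega^{-1}\otimes V)$, whereas least squares has covariance $\Omega^{-1}\otimes\Sigma$. For the two-sample design this is (a). Taking $H=0$ in (A.2) gives (b), and taking sublevel sets gives (c). ∎

*Proof of Corollary 4.3.* Let $W\sim\mathcal N(0,S)$ be independent of $Z$. The score of $Z+W$ is $\ell(Z+W)=S^{-1}\mathbb E[W\mid Z+W]$, which has all moments. So Assumption 1 holds for $Z+W$. Let $\psi_*,A,V$ refer to its law.

By (A.1), $\widetilde\Delta_S-\Delta_0$ equals, up to $o_p(N^{-1/2})$, the difference between the two sample averages of $A^{-1}\nabla\psi_*(Z+W)-W$. The formula for $\ell$ gives $\mathbb E[\nabla\psi_*(Z+W)W^\top]=AS$. Hence
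$$\widetilde V=V-2S+S=V-S.$$
By Theorem 4.1, $v^\top Vv\le\operatorname{Var}(v\cdot Z)+v^\top Sv$, with strict inequality unless $v\cdot(Z+W)$ is Gaussian. In that case, dividing characteristic functions shows that $v\cdot Z$ is Gaussian or constant. ∎

*A reduction.* It suffices to prove Theorem A.1 along a further subsequence of any given subsequence. We may therefore assume that the empirical law of the $x_i$ converges weakly to a law $\nu$. This law has bounded support, mean zero and covariance $\Omega$.

By the weak law of large numbers, the empirical law of the pairs $(Z_i,x_i)$ converges in probability to $P\otimes\nu$ in $d_W$. Passing to another subsequence, we assume that, almost surely,
$$\text{this convergence holds, and the event of Lemma E.2 occurs for all large }N. \tag{A.3}$$
In particular, $d_W(Q_N^{H_N},P)\to0$ whenever $H_N\to0$.

**Proposition 1.** *Under Assumption 1, $\mathbb E|\nabla\psi_*(Z)|^2<\infty$. On the event (A.3), let $H_N\to0$ along any subsequence, with $M$ differentiable at $R(H_N)$. Then, for every bounded continuous $\kappa:\mathbb R^d\to\mathbb R^d$,*
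$$\frac1N\sum_i|\xi_i-\kappa(R_i(H_N))|^2\to\mathbb E|\nabla\psi_*(Z)-\kappa(Z)|^2.$$

## B. Proof of Proposition 1

Take $N$ large, and write $r=R(H_N)$ and $Q=Q_N^{H_N}$. By Lemma E.1, $f=f_Q=ae^{-\psi}$, where $a\le C_0$ and
$$\psi\ge0,\qquad\psi\le C_0\ \text{ on }\mathbb B(c_0),\qquad\psi(x)\ge c_0|x|-C_0. \tag{B.1}$$
The domain of $\psi$ is the convex hull of the $r_i$. The same lemma gives $\xi_i\in\partial\psi(r_i)$, so
$$\eta_i:=\xi_i\cdot r_i-\psi(r_i)\ \ge\ \sup_{|y|\le c_0}\{\xi_i\cdot y-\psi(y)\}\ \ge\ c_0|\xi_i|-C_0.$$
The main task is therefore to prove uniform integrability of the $\eta_i^2$.

By (2.1) and $\log y\le y-1$, every admissible convex $\chi$ and every configuration $r'$ satisfy
$$M(r')-M(r)\le\sum_i\{\chi(r_i')-\psi(r_i)\}+Na\int(e^{-\chi}-e^{-\psi}). \tag{B.2}$$

### Step 1: three consequences of optimality

Let $K\ge2\max(d,C_0)$. The function
$$\Pi_K(x,s)=s\psi(x/s)+K(s-1),\qquad s>0,$$
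is jointly convex, so its infimum over any interval of $s$ is convex in $x$. Define
$$w_K(x)=\inf_{s>0}\Pi_K(x,s),\qquad\psi_K(x)=\inf_{s\ge1}\Pi_K(x,s).$$
Then $w_K\le\psi_K\le\psi$. Geometrically, the graph of $w_K$ is the cone with apex $(0,-K)$ that touches the graph of $\psi$.

The function $w_K+K$ is nonnegative and sublinear. By (B.1), it is at most $c_1K|x|$, where $c_1=2/c_0$. Subadditivity of $\Pi_K+K$ gives $\psi_K(x+y)\le\psi_K(x)+w_K(y)+K$. Thus $w_K$ and $\psi_K$ are both $c_1K$-Lipschitz.

For a unit vector $u$, let $b=b_K(u)$ be the largest minimizer of $(\psi(tu)+K)/t$ over $t>0$. The convex function $s\mapsto\Pi_K(tu,s)$ is minimized at $s=t/b$. Its minimum over a closed interval is therefore attained at the point nearest to $t/b$. Put
$$F(K)=\int_{|u|=1}f(bu)\,b^d\,du,$$
where $du$ is surface measure, or counting measure if $d=1$. By (B.1), $F(K)\le C$.

Let $T=4p\log K$ and $\Gamma=\{\psi<T,\ \psi-w_K<1\}$. We claim that
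$$\frac1N\sum_i(\eta_i-K)_+\le F(K), \tag{B.3}$$
$$\int(\psi-\psi_K)\,dQ\le\frac{2F(K)}K, \tag{B.4}$$
$$\frac{F(K)}K\le C\{Q(\Gamma)+K^{-p}\}. \tag{B.5}$$

*Proof of (B.3).* Take $\chi(x)=\inf_{1\le s\le1+\tau}\Pi_K(x,s)$. On the ray $x=tu$:

- if $t\le b$, then $\chi(x)=\psi(x)$;
- if $b\le t\le(1+\tau)b$, then $\chi(x)\ge\psi(bu)$;
- if $t\ge(1+\tau)b$, then $\chi(x)\ge\psi(x/(1+\tau))+K\tau$.

Since $(1+\tau)^de^{-K\tau}\le1$, the integral of $e^{-\chi}t^{d-1}$ over the third range is at most that of $e^{-\psi}t^{d-1}$ over $t\ge b$. Consequently
$$a\int(e^{-\chi}-e^{-\psi})\le F(K)\frac{(1+\tau)^d-1}d.$$
Let $r_i'=(1+\tau)r_i$ if $\eta_i>K$, and $r_i'=r_i$ otherwise. Then $\chi(r_i')-\psi(r_i)$ is at most $\tau(\psi(r_i)+K)$ in the first case and at most zero in the second. Divide (B.2) by $\tau$ and let $\tau\downarrow0$. The left side tends to $\sum_{\eta_i>K}\xi_i\cdot r_i$, which gives (B.3).

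*Proof of (B.4).* On each ray, $\psi_K=\psi$ up to $b$, and $\psi_K(sbu)\ge\psi(bu)+K(s-1)$ for $s\ge1$. Hence
$$a\int(e^{-\psi_K}-e^{-\psi})\le F(K)\int_1^\infty e^{-K(s-1)}s^{d-1}ds\le\frac{2F(K)}K.$$
Apply (B.2) with $\chi=\psi_K$ and $r'=r$.

*Proof of (B.5).* Let $\varphi=(1-\psi/T-(\psi-w_K))_+$, so that $0\le\varphi\le1_\Gamma$. For $0\le\tau\le1/2$, the function
$$\psi+\tau\varphi=\max\{\psi,\ (1-\tau-\tau/T)\psi+\tau w_K+\tau\}$$
is convex. Differentiating the objective in (2.1) at $\tau=0$ gives $\int\varphi f\le\int\varphi\,dQ\le Q(\Gamma)$.

At $x=(1-\tau)bu$ with $0\le\tau\le1/(8K)$, we have
$$\psi(x)\le(1-\tau)\psi(bu)+\tau C_0,\qquad w_K(x)=(1-\tau)\psi(bu)-\tau K.$$
So $\psi(x)-w_K(x)\le1/4$ and $f(x)\ge f(bu)/2$. In polar coordinates, these points have total $f$-mass at least $cF(K)/K$. At each of them, $\varphi\ge1/4$ unless $\psi>T/2$. Finally,
$$\int_{\psi>T/2}f\le ae^{-T/4}\int e^{-\psi/2}\le CK^{-p}.$$
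This proves (B.5).

### Step 2: a recursion for $F$

Inequality (B.5) says that $\Gamma$ contains many observations if $F(K)$ is large. Inequality (B.4), applied at $K/2$, will show that a slight dilation of $\Gamma$ contains few.

Let $L$ be a large constant, chosen below. Let $K$ be a power of two with $4\max(d,C_0,L)\le K\le N$, and put $s=1+L/K\le2$. Write $E^+=E+\mathbb B(1/K)$, and let $\varepsilon_K$ be as in Lemma E.2. Define the convex sets
$$D(h)=\{w_K\le h\},\qquad E_j=\{\psi\le j+1\},\quad j=0,\dots,\lfloor T\rfloor.$$
We have $D(h)^+\subset D(h+c_1)$. Since $w_K(sx)=sw_K(x)+L$, we also have $sD(h)=D(sh+L)$. Moreover,
$$E_j\subset\mathbb B(C\log K),\qquad\Gamma\subset\bigcup_j\big(E_j\setminus D(j-1)\big).$$

Write $P'=P_N^{H_N}$ and $h_j=s(j-1-c_1)+L$. Put
$$\Gamma_j=(sE_j^+)^+\setminus D(h_j-c_1).$$
Applying Lemma E.2, Lemma E.3 and Lemma E.2 in turn gives
$$\begin{aligned}
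Q\big(E_j\setminus D(j-1)\big)
&\le2P'\big(E_j^+\setminus D(j-1-c_1)\big)+\varepsilon_K\\
&\le2^{p+1}P'\big(sE_j^+\setminus D(h_j)\big)+\varepsilon_K+C\Big(\frac{L\log K}K\Big)^p\\
&\le2^{p+2}Q(\Gamma_j)+C\varepsilon_K+C\Big(\frac{L\log K}K\Big)^p.
\end{aligned} \tag{B.6}$$

Each $y\in\Gamma_j$ lies within $3/K$ of a point $sx$ with $x\in E_j$. At that point,
$$w_K(sx)\le s(j+1)+L,\qquad\psi_{K/2}(sx)\le\Pi_{K/2}(sx,s)\le s(j+1)+L/2.$$
Also $w_K(y)>h_j-c_1$. With $c_2=2+3c_1$, the Lipschitz bounds yield
$$|w_K(y)-sj-L|\le c_2,\qquad\psi_{K/2}(y)\le sj+L/2+c_2.$$
The first inequality shows that each point belongs to at most $2c_2+1$ of the sets $\Gamma_j$. Since $\psi\ge w_K$, the two together give $\psi-\psi_{K/2}\ge L/4$ on every $\Gamma_j$, provided $L\ge8c_2$. By (B.4),
$$\sum_jQ(\Gamma_j)\le\frac{16(2c_2+1)}L\,\frac{F(K/2)}K.$$

Sum (B.6) over $j$ and use (B.5). We obtain
$$F(K)\le\frac{C_1}LF(K/2)+C_L\big\{K^{1-p}(\log K)^{p+1}+K\varepsilon_K\log K\big\},$$
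where $C_1$ does not depend on $L$. Fix $L=\max(8c_2,2^pC_1)$, so that the first coefficient is at most $2^{-p}$. Iterating from the bound $F\le C$ and summing the geometric series gives
$$F(K)\le CK^{1-p}(\log K)^{p+1}+\frac{CK^{(d+1)/2}(\log N)^{d+2}}N \tag{B.7}$$
for all powers of two between a fixed constant and $N$.

### Step 3: uniform integrability and convergence

Because $p>(d+3)/2$, we can choose $\beta$ with
$$\frac1{2p-2}<\beta<\frac1{d+1}.$$
Let $K_N$ be a power of two within a factor two of $N^\beta$. Then (B.7) gives $NF(K_N)^2\to0$.

For a fixed large power of two $K_0$, use the identity
$$(\eta-K_0)_+^2=2\int_{K_0}^{K_N}(\eta-t)_+\,dt+(\eta-K_N)_+^2.$$
Apply (B.3), and bound the sum of the last terms by $(\sum_i(\eta_i-K_N)_+)^2$. With $K$ running over powers of two, this gives
$$\frac1N\sum_i(\eta_i-K_0)_+^2\le2\sum_{K_0\le K<K_N}KF(K)+NF(K_N)^2.$$
The second term of (B.7) contributes $o(1)$ to the sum, since $(d+3)/2\le d+1$. Therefore
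$$\limsup_N\frac1N\sum_i(\eta_i-K_0)_+^2\le C\sum_{K\ge K_0}K^{2-p}(\log K)^{p+1}.$$
The right side tends to zero as $K_0\to\infty$. Thus $|\xi_i|^2$ is uniformly integrable under the uniform distribution on $i$.

Since $d_W(Q,P)\to0$, there are uniformly distributed indices $I_N$, on an auxiliary probability space, with $r_{I_N}\to Z\sim P$ in probability. As $P$ has a density, $Z$ is almost surely an interior point of $\operatorname{dom}\psi_*$ at which $\psi_*$ is differentiable. Facts 2 and 3 give $\xi_{I_N}\to\nabla\psi_*(Z)$ in probability.

Uniform integrability upgrades this to convergence in $L^2$, which proves the asserted limit. It also proves that $\mathbb E|\nabla\psi_*(Z)|^2<\infty$: the choice $H_N=0$ is almost surely allowed for all large $N$, by Lemma E.1 and Rademacher's theorem. ∎

## C. Proof of Theorem 4.1

By Proposition 1, $A$ and $B$ are finite.

To see that $A$ is symmetric, let $\chi_K(x)=\inf_y\{\psi_*(y)+K|x-y|\}$. This function is Lipschitz and $g\in W^{1,1}$, so mollification gives $\int\partial_i\chi_K\,\partial_jg=\int\partial_j\chi_K\,\partial_ig$. We have $\nabla\chi_K=\nabla\psi_*$ wherever $|\nabla\psi_*|\le K$, and $|\nabla\chi_K|\le K$ elsewhere. Dominated convergence as $K\to\infty$ gives $A=A^\top$.

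### Step 1: a coupling that preserves the score

In (2.1), differentiate at $\tau=0$ along $\psi_*+\tau\chi$, where $\tau\ge0$ and $\chi$ is convex and Lipschitz. Do the same along $(1+\tau)\psi_*$, where $\tau$ has either sign. Both differentiations are valid because $\psi_*$ grows at least linearly. They give
$$\int\chi f_*\le\int\chi\,dP,\qquad\int\psi_*f_*=\int\psi_*\,dP.$$
By Fact 4, there is a pair $(Z_*,Z)$ with $Z_*\sim f_*$, $Z\sim P$ and $\mathbb E[Z\mid Z_*]=Z_*$. Conditioning on $Z_*$ shows that the nonnegative variable
$$\psi_*(Z)-\psi_*(Z_*)-\nabla\psi_*(Z_*)\cdot(Z-Z_*)$$
has mean zero. It therefore vanishes almost surely, so $\nabla\psi_*(Z_*)$ is a subgradient at $Z$. Since $\psi_*$ is almost surely differentiable at $Z$,
$$\nabla\psi_*(Z)=\nabla\psi_*(Z_*),\qquad\mathbb E[\psi_*(Z)\mid Z_*]=\psi_*(Z_*). \tag{C.1}$$
In particular, $B=\int\nabla\psi_*\nabla\psi_*^\top f_*$.

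### Step 2: the coupling increases curvature

Fix a unit vector $v$ and $K>0$, and define the convex function
$$\chi(x)=\inf_{t\in\mathbb R}\{\psi_*(x-tv)+K|t|\}.$$
It is finite on $\operatorname{dom}\psi_*+\mathbb Rv$ and $K$-Lipschitz along $v$. On the interior of $\operatorname{dom}\psi_*$, the derivative $\partial_v\chi$ is $\partial_v\psi_*$ clipped to $[-K,K]$. Also $\chi=\psi_*$ wherever $|\partial_v\psi_*|\le K$. Put
$$\delta_t(x)=\frac{\chi(x+tv)+\chi(x-tv)-2\chi(x)}{t^2}\ge0.$$
On the event $\{|\partial_v\psi_*(Z_*)|\le K\}$, (C.1) gives $\mathbb E[\chi(Z)\mid Z_*]=\chi(Z_*)$. Jensen's inequality gives $\mathbb E[\chi(Z\pm tv)\mid Z_*]\ge\chi(Z_*\pm tv)$. Hence
$$\mathbb E\,\delta_t(Z)\ge\mathbb E\big[\delta_t(Z_*)\,1\{|\partial_v\psi_*(Z_*)|\le K\}\big]. \tag{C.2}$$

The left side equals
$$\int\frac{\chi(x+tv)-\chi(x)}t\cdot\frac{g(x)-g(x+tv)}t\,dx.$$
As $t\downarrow0$, the first factor is bounded and converges almost everywhere, and the second converges in $L^1$. The limit is $\mathbb E[\partial_v\chi(Z)\,v\cdot\ell(Z)]$, which tends to $v^\top Av$ as $K\to\infty$.

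For the right side, restrict to a line parallel to $v$, with primes denoting derivatives along it. Let $(a,b)$ be the interior of the interval on which $|\psi_*'|\le K$, assumed nonempty. The function $\delta_t$ is the convolution of the finite measure $d\chi'$ with a symmetric triangular probability kernel of width $t$. Therefore
$$\int_a^b\delta_tf_*\ \longrightarrow\ \int_{(a,b)}f_*\,d\psi_*'+\tfrac12f_*(b-)\{K-\psi_*'(b-)\}+\tfrac12f_*(a+)\{K+\psi_*'(a+)\},$$
where terms at infinite endpoints are zero. Integration by parts rewrites this limit as
$$\int_a^b(\psi_*')^2f_*+\tfrac12f_*(b-)\{K+\psi_*'(b-)\}+\tfrac12f_*(a+)\{K-\psi_*'(a+)\}. \tag{C.3}$$
All three terms are nonnegative.

As $K\to\infty$, the interval $(a,b)$ increases to the whole open chord of $\operatorname{dom}\psi_*$. Apply Fatou's lemma over the lines in (C.2), first as $t\downarrow0$ and then as $K\to\infty$. This gives
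$$v^\top Av\ge v^\top Bv.$$

The same argument controls the boundary. If $f_*$ has a positive limit at an end of the chord, then (C.3) tends to infinity with $K$. Since $A$ is finite, this happens only on a null set of lines. Thus $f_*$ is absolutely continuous on almost every line parallel to $v$. As $v$ was arbitrary, $f_*$ has weak gradient $-f_*\nabla\psi_*$ on $\mathbb R^d$, and $B=\mathcal I_{f_*}$.

### Step 3: comparison with the mean

Integration by parts now gives $\mathbb E\nabla\psi_*(Z_*)=0$ and $\mathbb E[\nabla\psi_*(Z_*)Z_*^\top]=I_d$. In particular $B\succ0$, which completes (4.1).

Let $v\ne0$ and $u=B^{-1}v$. These identities and the martingale property yield
$$\operatorname{Var}(v\cdot Z)-v^\top B^{-1}v=\mathbb E\{v\cdot(Z-Z_*)\}^2+\mathbb E\{v\cdot Z_*-u\cdot\nabla\psi_*(Z_*)\}^2. \tag{C.4}$$
So $B^{-1}\preceq\Sigma$. From $B\preceq A$ we get $V\preceq A^{-1}\preceq B^{-1}$. The matrix Cauchy–Schwarz inequality gives $AB^{-1}A\preceq\mathcal I_g$. This proves (4.2).

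Suppose that (C.4) vanishes. Then $v\cdot Z=v\cdot Z_*=u\cdot\nabla\psi_*(Z_*)$ almost surely. Integration by parts gives
$$\mathbb E[(v\cdot Z)e^{it\,v\cdot Z}]=it\,(u\cdot v)\,\mathbb Ee^{it\,v\cdot Z},\qquad t\in\mathbb R.$$
This differential equation for the characteristic function shows that $v\cdot Z\sim\mathcal N(0,u\cdot v)$.

Finally, if $g$ is log-concave, then $\nabla\psi_*=\ell$ and $A=B=\mathcal I_g$. ∎

## D. Proof of Theorem A.1

### First step: consistency

We first recall an argument of DSS. Let $U$ be bounded, centered, independent of $Z$ and not identically zero, and let $P_U$ be the law of $Z+U$. Then
$$\mathcal M(P_U)>\mathcal M(P). \tag{D.1}$$
Indeed, put $\psi=-\log f_{P_U}$ and $\chi(z)=\mathbb E\psi(z+U)\ge\psi(z)$. The inequality is strict at an extreme point of the compact set of minimizers of $\psi$. By lower semicontinuity of $\chi$ and convexity of $\psi$, it is strict on a set of positive measure. So $\int e^{-\chi}<1$. Since $\int\chi\,dP=\mathcal M(P_U)$, substituting $\chi$ in (2.1) proves (D.1).

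Now work on the event (A.3), and take any sequence with $|H_N|\ge\varepsilon$. Let $x\sim\nu$ be independent of $Z$. After passing to a subsequence, there are two cases.

If $H_N\to H\ne0$, then Fact 2 and (D.1) give $\mathcal M(Q_N^{H_N})\to\mathcal M(P_{Hx})>\mathcal M(P)$.

If $|H_N|\to\infty$, put $T_N=(I_d+H_NH_N^\top)^{-1/2}$. We may assume that $(T_N,T_NH_N)\to(T,T')$, where $T^2+T'T'^\top=I_d$. The empirical law $Q_N'$ of the vectors $T_NR_i(H_N)$ converges to the law of $TZ+T'x$, which is not concentrated on a hyperplane. By Fact 2, $\mathcal M(Q_N')$ has a finite limit. A linear change of variables then gives
$$\mathcal M(Q_N^{H_N})=\mathcal M(Q_N')-\log\det T_N\to\infty.$$

Since $\mathcal M(Q_N^0)\to\mathcal M(P)$, part (i) follows.

### Second step: decomposition of the gradient

We may assume $\rho_N\ge N^{-1/2}$. Fix $\varepsilon>0$, and choose a smooth, compactly supported $\kappa:\mathbb R^d\to\mathbb R^d$ with
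$$\mathbb E|\nabla\psi_*(Z)-\kappa(Z)|^2<\varepsilon^2.$$
The constants $C$ below do not depend on $\varepsilon$. Write $R_i=R_i(H)$ and $\zeta_i=\xi_i-\kappa(R_i)$, and define the event
$$\mathcal G(H)=\Big\{\sum_i|\zeta_i|^2\le\varepsilon^2N\Big\}.$$

Almost surely, for all large $N$, three statements hold on $\{|H|\le2\rho_N\}$.

1. The function $M_N$ is Lipschitz, by Lemma E.1.
2. The function $M$ is differentiable at $R(H)$ for almost every $H$. This follows from the theorems of Rademacher and Fubini, because each $R(H)$ has a density.
3. The event $\mathcal G(H)$ occurs at every such $H$. Otherwise, a sequence of exceptions would contradict Proposition 1.

For these $H$ we have $\nabla M_N(H)=\sum_i\xi_ix_i^\top$. Hence $\nabla\mathcal R=T_1+T_2+T_3$, where
$$\begin{aligned}
T_1(H)&=\sum_i\zeta_ix_i^\top,\\
T_2&=\sum_i\{\kappa(Z_i)-\nabla\psi_*(Z_i)\}x_i^\top,\\
T_3(H)&=\sum_i\{\kappa(R_i)-\kappa(Z_i)\}x_i^\top-NAH\Omega.
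\end{aligned}$$
The design is centered, so $\mathbb E|T_2|^2\le C\varepsilon^2N$.

The expected Jacobian of $\kappa$ at $Z$ equals $\mathbb E[\kappa(Z)\ell(Z)^\top]$, which is within $C\varepsilon$ of $A$. Taylor's theorem and the law of large numbers give
$$|T_3(H)|\le\{C\varepsilon+o_p(1)\}N|H|,\qquad\text{uniformly in }|H|\le2\rho_N. \tag{D.2}$$

### Third step: control of $T_1$ by pairing

Fix $q>\max(dk,2)$. We claim that, for every fixed $H$,
$$|T_1(H)|\,1_{\mathcal G(H)}\le C\varepsilon N|H|+\varepsilon\sqrt N\,U(H),\qquad\mathbb E\,U(H)^q\le C, \tag{D.3}$$
with $U(H)\ge0$.

Since $\sum_ix_i=0$,
$$T_1(H)=\frac1N\sum_{i<j}(\zeta_i-\zeta_j)(x_i-x_j)^\top.$$
Group the pairs according to $i+j$ modulo $N$. Each of the $N$ groups consists of disjoint pairs. By Minkowski's inequality, it suffices to prove (D.3) for the sum over one group.

Condition on the unordered sets $\{R_i,R_j\}$ for the pairs in this group, and on the unpaired residuals. The function $M$ is symmetric in its arguments. Hence the conditioning determines both $\mathcal G(H)$ and the value of $\zeta$ attached to each residual location. The sum has the form $\sum\sigma_{ij}D_{ij}$, where:

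- the signs $\sigma_{ij}$ record the orders within the pairs and are conditionally independent;
- the matrices $D_{ij}$ are fixed by the conditioning, and $\sum|D_{ij}|^2\le C\varepsilon^2N$ on $\mathcal G(H)$.

Let $\alpha_{ij}$ be the conditional mean of $\sigma_{ij}$. Put $g_i=g(\cdot-Hx_i)$, $\pi=g_i\otimes g_j$ and $\pi'=g_j\otimes g_i$. Then $|\alpha_{ij}|=|\pi-\pi'|/(\pi+\pi')$, evaluated at $(R_i,R_j)$. Therefore
$$\mathbb E\alpha_{ij}^2=\frac12\int\frac{(\pi-\pi')^2}{\pi+\pi'}\le\int(\sqrt\pi-\sqrt{\pi'})^2\le4\|\sqrt{g_i}-\sqrt{g_j}\|_2^2\le C|H|^2.$$
The last step uses $\nabla\sqrt g\in L^2$.

The variables $\alpha_{ij}^2$ are independent and lie in $[0,1]$. By Fact 6,
$$\Big(\sum\alpha_{ij}^2\Big)^{1/2}\le C\sqrt N|H|+U',$$
where $U'\ge0$ and $\mathbb EU'^q\le C$. On $\mathcal G(H)$, the Cauchy–Schwarz inequality bounds $|\sum\alpha_{ij}D_{ij}|$ by $C\varepsilon N|H|+C\varepsilon\sqrt N\,U'$.

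Hoeffding's inequality, applied conditionally to each entry, bounds the $L^q$ norm of $1_{\mathcal G(H)}\sum(\sigma_{ij}-\alpha_{ij})D_{ij}$ by $C\varepsilon\sqrt N$. This proves (D.3). Taking $U(H)$ to be the smallest nonnegative variable allowed there makes it jointly measurable.

### Fourth step: uniformity in $H$

For $j\ge0$, let $\overline U_j^{\,q}$ be the average of $U(H)^q$ over $\{|H|\le2^jN^{-1/2}\}$. Put $U_*=\sup_j2^{-j}\overline U_j$. By (D.3),
$$\mathbb EU_*^q\le\sum_j2^{-jq}\,\mathbb E\overline U_j^{\,q}\le C.$$

Given $|H|\le\rho_N$, take the smallest $j\ge0$ with $|H|\le2^jN^{-1/2}$. This radius is at most $2\rho_N$. Apply Fact 7 to $\mathcal R$ on the ball of this radius, using $\mathcal R(0)=0$, (D.2) and (D.3). We get
$$|\mathcal R(H)|\le C4^j\big\{\varepsilon+\varepsilon U_*+N^{-1/2}|T_2|+o_p(1)\big\}.$$
Here $4^j\le4(1+N|H|^2)$. The expression in braces does not depend on $H$, and its first three terms have total expectation at most $C\varepsilon$. Since $\varepsilon$ was arbitrary, part (ii) follows. ∎

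## E. Auxiliary lemmas

**Lemma E.1.** *There are $\delta_0,c_0,C_0>0$ such that $d_W(Q,P)<\delta_0$ implies $f_Q=ae^{-\psi}$, with $a=\max f_Q\le C_0$ and $\psi$ satisfying (B.1). On the open set of configurations whose empirical laws lie in this neighborhood,*
$$|M(r')-M(r)|\le CN\max_i|r_i'-r_i|.$$
*At its points of differentiability, $\xi_i\in\partial\psi(r_i)$.*

*Proof.* The origin is the mean of $P$, so it is an interior point of $\operatorname{dom}\psi_*$. By Fact 2, there is $c>0$ with $f_Q\ge c$ on $\mathbb B(c)$ for all $Q$ near $P$.

Log-concavity gives $f_Q\ge\sqrt{cf_Q(x)}$ on $x/2+\mathbb B(c/2)$. Since $f_Q$ integrates to one, $a$ is bounded. Thus $\psi\le C$ on $\mathbb B(c)$. The convex set $\{\psi\le C+1\}$ has bounded volume and contains $\mathbb B(c)$, so its radius is bounded. Convexity gives linear growth outside it, proving (B.1).

Let $t=\max_i|r_i'-r_i|>0$, $\tau=t/c_0$ and $\chi(x)=\min_{|y|\le t}\psi(x-y)$. Then $\chi(r_i')\le\psi(r_i)$. By convexity,
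$$(1+\tau)\psi\Big(\frac x{1+\tau}\Big)\le\psi(x-y)+\tau\psi(y/\tau),$$
so $\chi(x)\ge\psi(x/(1+\tau))-C_0\tau$. Substituting $\chi$ in (2.1) gives $M(r')\le M(r)+N(d+C_0)\tau$. Interchanging $r$ and $r'$ proves the Lipschitz bound.

Finally, let $y\in\operatorname{dom}\psi$ and move only $r_i$, to $r_i+\tau(y-r_i)$. Using $\psi$ itself in (2.1) shows that $M$ increases by at most $\tau\{\psi(y)-\psi(r_i)\}$. Letting $\tau\downarrow0$ gives $\xi_i\cdot(y-r_i)\le\psi(y)-\psi(r_i)$. ∎

**Lemma E.2.** *Put $\varepsilon_K=K^{(d-1)/2}(\log N)^{d+1}/N$ and $E^+=E+\mathbb B(1/K)$. With probability tending to one,*
$$\begin{aligned}
Q_N^H(E\setminus D^+)&\le2P_N^H(E^+\setminus D)+\varepsilon_K,\\
P_N^H(E\setminus D^+)&\le2Q_N^H(E^+\setminus D)+\varepsilon_K.
\end{aligned}$$
*These hold simultaneously for all powers of two $K\in[2,N]$, all $|H|\le1$, all compact convex $E\subset\mathbb B((\log N)^2)$ and all closed convex $D$.*

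*Proof.* Replacing $D$ by $D\cap\mathbb B((\log N)^2+1)$ changes none of the displayed sets. Put $\delta=1/(4K)$.

Take a $\delta$-net, in Hausdorff distance, of the compact convex subsets of $\mathbb B((\log N)^2+2)$, and add the empty set. Also take a grid of matrices such that each $|H|\le1$ has a grid point $H_0$ with $\max_i|(H-H_0)x_i|\le\delta$. By Fact 5, the number of triples consisting of two net elements and a grid point has logarithm at most
$$C\{K^{(d-1)/2}(\log N)^{d-1}+\log N\}.$$
This is $o(N\varepsilon_K)$, uniformly in $K$. By Fact 6 and a union bound, the following holds with probability tending to one. For every $K$ and every triple $(E_0,D_0,H_0)$, each of $Q_N^{H_0}(E_0\setminus D_0)$ and $P_N^{H_0}(E_0\setminus D_0)$ is at most twice the other plus $\varepsilon_K$.

Given $E$, choose $E_0$ within $\delta$ of $E+\mathbb B(2\delta)$. Comparing support functions gives
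$$E+\mathbb B(\delta)\subset E_0\subset E+\mathbb B(3\delta).$$
Choose $D_0$ in the same way. Then
$$R_i(H)\in E\setminus D^+\ \Longrightarrow\ R_i(H_0)\in E_0\setminus D_0\ \Longrightarrow\ R_i(H)\in E^+\setminus D.$$
These implications apply to both the empirical and the expected counts, which proves the lemma. ∎

**Lemma E.3.** *For every Borel set $E\subset\mathbb B(\rho)$, every $s\ge1$ and every $H$,*
$$P_N^H(E)\le2^pP_N^H(sE)+C\{\rho(s-1)\}^p.$$

*Proof.* It suffices to treat a single translate $g_i$ of $g$. The function $y(s)=\int_Eg_i(sx)\,dx$ is absolutely continuous on bounded subintervals of $[1,\infty)$. Hölder's inequality gives
$$|y'(s)|\le\rho\int_E|\nabla g_i(sx)|\,dx\le\rho\,y(s)^{1-1/p}\{\mathbb E|\ell(Z)|^p\}^{1/p}.$$
Hence $y(1)^{1/p}\le y(s)^{1/p}+C\rho(s-1)$. Since $y(s)=s^{-d}\int_{sE}g_i$, the result follows. ∎

## F. Technical facts

Let $\mathcal Q$ be the set of laws on $\mathbb R^d$ that have a finite first moment and are not concentrated on a hyperplane.

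**Fact 1** (DSS, Theorem 2.2). For $Q\in\mathcal Q$, $\mathcal M(Q)$ is finite and is attained at $-\log f_Q$ for a unique upper semicontinuous log-concave density $f_Q$. The set $\{f_Q>0\}$ lies between the closed convex support of $Q$ and its interior. As for every log-concave density, $-\log f_Q$ grows at least linearly.

**Fact 2** (DSS, Theorem 2.15). Suppose $Q\in\mathcal Q$ and $d_W(Q_j,Q)\to0$. Then eventually $Q_j\in\mathcal Q$, and $\mathcal M(Q_j)\to\mathcal M(Q)$. Also $f_{Q_j}(y_j)\to f_Q(y)$ whenever $y_j\to y$ and $y$ is not on the boundary of $\{f_Q>0\}$.

**Fact 3** (Rockafellar, 1970, Theorem 24.5). Let finite convex functions $\chi_j$ converge pointwise to a finite function $\chi$ on an open ball, and let $\chi$ be differentiable at a point $y$ of that ball. If $y_j\to y$ and $\xi_j\in\partial\chi_j(y_j)$, then $\xi_j\to\nabla\chi(y)$.

**Fact 4** (Strassen, 1965). Let $Q_1,Q_2$ have finite first moments, with $\int\chi\,dQ_1\le\int\chi\,dQ_2$ for all convex Lipschitz $\chi$. Then there is a pair $(U_1,U_2)$ with these marginal laws and $\mathbb E[U_2\mid U_1]=U_1$.

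**Fact 5** (Bronshtein, 1976). For $d\ge2$ and $\delta\le\rho/2$, the nonempty compact convex subsets of $\mathbb B(\rho)$ have a Hausdorff $\delta$-net whose cardinality has logarithm at most $C_d(\rho/\delta)^{(d-1)/2}$. For $d=1$, a grid of endpoints gives the bound $C\log(\rho/\delta)$.

**Fact 6.** Let $\Xi$ be a sum of independent $[0,1]$-valued variables. Then $\mathbb Ee^{\Xi}\le e^{2\mathbb E\Xi}$ and $\mathbb Ee^{-\Xi}\le e^{-\mathbb E\Xi/2}$. Consequently, for $t\ge0$,
$$\mathbb P(\Xi>2\mathbb E\Xi+t)\le e^{-t},\qquad\mathbb P(\mathbb E\Xi>2\Xi+t)\le e^{-t/2}.$$

**Fact 7** (Morrey's inequality; Evans and Gariepy, 1992, Section 4.5). If $h$ is Lipschitz on $\mathbb B(\rho)\subset\mathbb R^l$ and $q>l$, then
$$\sup_{\mathbb B(\rho)}|h-h(0)|\le C_{l,q}\,\rho\,\Big(\frac1{\operatorname{vol}\mathbb B(\rho)}\int_{\mathbb B(\rho)}|\nabla h|^q\Big)^{1/q}.$$
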